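\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\para}[1]{\medskip\noindent{\it #1.}}

\title{Efficient Hierarchical Clustering Methods for Network Data Are Local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which admissible hierarchical clustering methods for asymmetric networks can be computed efficiently with monotone operations, such as those of the $(\min,\max)$ dioid algebra. A method has monotone circuits of polynomial size if and only if it is computed by local programs of polynomial length, i.e., programs that manipulate arrays with a bounded number of indices and never consult node labels. More precisely, circuits with $O(n^{k+1-\eta})$ gates on $n$ nodes, for some $\eta>0$, can always be replaced by programs with $k$ indices. Only the Axiom of Transformation is used, so the result is also a homomorphism preservation theorem for monotone circuits: a homomorphism-closed query has monotone circuits of polynomial size if and only if it has nonrecursive Datalog programs of polynomial size with boundedly many variables per rule. From this we derive a generative model for the excisive methods that are efficient in the dioid algebra. We also determine the monotone complexity of every method with finitely many representers, up to logarithmic factors.
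\end{abstract}

\section{Introduction}

Hierarchical clustering summarizes pairwise dissimilarities by a nested family of partitions. A line of research prompted by Kleinberg's impossibility theorem \cite{kleinberg} uses axioms to choose among the many available methods \cite{classifying}. For asymmetric networks, Carlsson, M\'emoli, Ribeiro, and Segarra \cite{axiomatic} call a method admissible if it behaves in a prescribed way on two nodes and if reducing dissimilarities never delays a merge. In \cite{excisive} they single out the excisive methods, for which a cluster can be analyzed in isolation, and construct them from template networks called representers; see also \cite{robust,motivic}.

These axioms say nothing about computational cost. The paper \cite{excisive} closes by asking how the cost depends on the representers, and which conditions on representers express stricter notions of practicality. We address both questions for \emph{monotone} computation, in which a fixed sequence of nondecreasing operations is applied to the dissimilarities. This model contains the dioid matrix powers of \cite{algorithms} and the implementation in \cite{excisive}. It also contains quite different algorithms, which count, use sorting networks, or treat nodes differently according to their labels. Our main result is that, for admissible methods, these extra devices do not enlarge what can be done at polynomial cost.

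After recalling the necessary concepts (Section~\ref{S:prelim}), in Section~\ref{S:local} we define local programs, which extend dioid matrix algebra to arrays with $k$ indices. In Section~\ref{S:main} we convert a monotone circuit for a large number of nodes into one short local program that is correct on all inputs with fewer nodes. It follows that efficiency and locality are equivalent (Theorem~\ref{T:main}). This holds for every admissible method, representable or not, and for every homomorphism-closed query on finite relational structures. Section~\ref{S:generative} translates the equivalence into a condition on representers (Theorem~\ref{T:generative}). In Section~\ref{S:finite} we attach a width $w$ to each finite collection of representers and show that the associated method has monotone complexity $n^{w+1}$, up to logarithmic factors (Theorem~\ref{T:finite}). Algorithms that branch on comparisons or that subtract lie outside the model. For them we obtain only a conditional lower bound.

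The closest precedent for Theorem~\ref{T:main} is Rossman's theorem that homomorphism-closed queries have existential positive definitions whenever they are first-order definable or have constant-depth circuits of polynomial size \cite{rossman08,rossman17}. The analogous statement for fixed-point logic and Datalog is false \cite{dawar}. Our theorem treats monotone circuits of unrestricted depth. Its closest technical precedents are the lifting theorems of \cite{ggks,lmmpz,colourful}, which extract from a small monotone circuit a narrow refutation of one fixed formula. Applied instance by instance, such arguments control the number of variables, but give a separate certificate for each of exponentially many instances. The new point here is that a single program of polynomial length serves all instances. Our proof builds on the approximation method \cite{razborov,alon}, its extension to real gates \cite{pudlak}, and robust sunflowers \cite{rossman14,alwz}. We have the program itself carry out the approximation method on its input.

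Related classifications are known for Boolean constraint satisfaction problems \cite{cavalar}. Treewidth is known to govern monotone arithmetic circuits for homomorphism polynomials \cite{komarath}, factorized representations of joins \cite{berkholz}, and local consistency algorithms \cite{abd}. Section~\ref{S:finite} uses the parity construction of \cite{abd}. What it adds is a normal form for representers that accounts for the chaining of clusters.

\section{Preliminaries}\label{S:prelim}

A network is a finite set $X$ with a dissimilarity matrix $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A hierarchical clustering method $\cH$ assigns to each network an ultrametric $u_X$ on $X$. The clusters at resolution $\delta$ are the classes of the relation $u_X\le\delta$. For a nonnegative matrix $A$ with zero diagonal, let $\bar A:=\max(A,A^T)$ and
\[
A^*(x,x'):=\min_{x=x_0,\ldots,x_l=x'}\ \max_i A(x_i,x_{i+1}).
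\]
For symmetric $A$, the map $A\mapsto A^*$ is single linkage. We write $[N]:=\{1,\ldots,N\}$.

\subsection{Admissible and representable methods}

Following \cite{axiomatic}, a method is \emph{admissible} if it satisfies two axioms.

\para{(A1) Axiom of Value} On a network with two nodes, $u_X=\bar A_X$.

\para{(A2) Axiom of Transformation} If $\phi:X\to Y$ is dissimilarity reducing, i.e., $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

\medskip\noindent Every admissible method satisfies \cite{axiomatic}
\begin{equation}\label{E:extremal}
\overline{A_X^*}\ \le\ u_X\ \le\ (\bar A_X)^*\ \le\ \bar A_X,
\end{equation}
where the first and third terms are the outputs of nonreciprocal and reciprocal clustering. The next property and the notion of a representer are taken from \cite{excisive}.

\para{(P1) Excisiveness} If $B$ is a cluster of a network $X$ at some resolution, then $\cH$ applied to the subnetwork on $B$ returns the restriction of $u_X$ to $B$.

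\medskip A \emph{representer} $\omega$ is a finite set $X_\omega$ of at least two nodes, with positive dissimilarities $A_\omega$ defined on a set $\dom(A_\omega)$ of ordered pairs of distinct nodes. The undirected graph $G(\omega)$ that these pairs form on $X_\omega$ must be connected. The \emph{expansion} of a map $\phi$ from $\omega$ to a network $X$ is
\[
L(\phi):=\max_{(z,z')\in\dom(A_\omega)}\frac{A_X(\phi(z),\phi(z'))}{A_\omega(z,z')}.
\]
Given a nonempty collection $\Omega$ of representers, let $\lambda^\Omega_X(x,x')$ be the infimum of $L(\phi)$ over all maps from members of $\Omega$ whose image contains $x$ and $x'$. The symmetrizing map $\Lambda^\Omega$ sends $A_X$ to $\lambda^\Omega_X$, and the method $\cH^\Omega$ outputs $u^\Omega_X:=(\lambda^\Omega_X)^*$. Composing maps shows that both satisfy (A2).

\subsection{Monotone computation}

The main argument works equally well when the data consist of several arrays. Fix arities $a_1,\ldots,a_d$, an output arity $a\ge0$, and a set of values $I\subset\mathbb R$ with a largest element $\Delta$. Put $k_0:=\max(1,a,a_1,\ldots,a_d)$. A \emph{structure} is a nonempty finite set $X$ with arrays $A^e_X:X^{a_e}\to I$ for $e\in[d]$. A map $\phi:X\to Y$ is \emph{reducing} if $A^e_Y(\phi(\mathbf x))\le A^e_X(\mathbf x)$ for all $e$ and $\mathbf x$. A \emph{functorial map} $F$ assigns a real number $F_X(\mathbf x)$ to each structure $X$ and each $a$-tuple $\mathbf x$ of distinct nodes, in such a way that
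\begin{equation}\label{E:functorial}
F_Y(\phi(\mathbf x))\le F_X(\mathbf x)
\end{equation}
whenever $\phi$ is reducing and is injective on $\mathbf x$. Two cases matter to us.

\para{Networks} Take one matrix, $a=2$, and a range $I=[\epsilon,\Delta]$ with $\epsilon>0$. A structure determines a network by resetting its diagonal to zero, and reducing maps of structures are dissimilarity reducing for these networks. Hence every method satisfying (A2) defines a functorial map. A network whose positive dissimilarities lie in $I$ arises from the structure $\max(\epsilon,A_X)$.

\para{Queries} Take $a=0$ and $I=\{0,1\}$, and read $0$ as ``true''. Structures are then relational structures, reducing maps are homomorphisms, and $\min$ and $\max$ are disjunction and conjunction. The functorial maps with values in $\{0,1\}$ are the homomorphism-closed Boolean queries.

\medskip A \emph{monotone circuit} on $[N]$ is a sequence of gates. Each gate is an input entry $A^e(\mathbf p)$ with $\mathbf p\in[N]^{a_e}$, a real constant, or $f(g',g'')$, where $g',g''$ are earlier gates and $f:\mathbb R^2\to\mathbb R$ is any function that is nondecreasing in both arguments. The \emph{size} is the number of gates. We write $g(Q)$ for the value of $g$ on a structure $Q$ with node set $[N]$. An output gate $o_{\mathbf p}$ is designated for every $a$-tuple $\mathbf p$ of distinct nodes, and the circuit computes $F$ if $o_{\mathbf p}(Q)=F_Q(\mathbf p)$ for all $Q$ and $\mathbf p$.

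\para{(P2) Efficiency} A functorial map is \emph{efficient} if, for every $N$, it is computed on $[N]$ by a monotone circuit whose size is polynomial in $N$.

\medskip\noindent A \emph{dioid circuit} for a clustering method is a circuit that uses only $\min$, $\max$, and the constant $0$, and is correct on all networks on $[N]$.

\section{Locality}\label{S:local}

A circuit can refer to individual nodes, whereas a matrix formula treats all nodes alike. The following definition extends such formulas to arrays with more indices.

A \emph{local program} is a sequence of lines. A line $T$ has a finite set of variables $\var(T)$ and defines, on every structure $Y$, an array $T^Y:Y^{\var(T)}\to\mathbb R$. With $T',T''$ denoting earlier lines, the permitted lines are:
\begin{itemize}
\item[(L1)] a constant, or an entry $A^e(\xi_1,\ldots,\xi_{a_e})$, where the $\xi_i$ are variables;
\item[(L2)] $f(T',T'')$ with $f$ nondecreasing, whose variables are $\var(T')\cup\var(T'')$;
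\item[(L3)] $\min_{\xi\in Y}T'$, whose variables are $\var(T')\setminus\{\xi\}$;
\item[(L4)] a copy of $T'$ with its variables renamed injectively.
\end{itemize}
We freely regard a line as a function of further variables on which it does not depend. The last line, whose variables are among $\xi_1,\ldots,\xi_a$, is the output $P^Y$ of the program $P$. The \emph{length} $\ell$ is the number of lines, and the \emph{order} $k$ is the largest number of variables in a line. On $n$ nodes a program unrolls into a monotone circuit of size at most $\ell n^k$, and we call $\ell n^k$ its \emph{cost}. A \emph{dioid program} uses only $\min$, $\max$, and the constants $0$ and $\infty$, and is evaluated in $[0,\infty]$.

\para{(P3) Locality} A functorial map is \emph{local} if there is a constant $k$ such that, for every $n$, some local program of order at most $k$ and of length polynomial in $n$ computes it on all structures with at most $n$ nodes.

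\begin{example}[dioid powers]\label{X:powers}\normalfont
The dioid square $\min_{\xi''}\max(T(\xi,\xi''),T(\xi'',\xi'))$ involves three variables. Repeated squaring therefore computes $A^*$ on at most $n$ nodes by a dioid program of order $3$ and length $O(\log n)$. In particular, reciprocal and nonreciprocal clustering are local.
\end{example}

Programs of order $k$ obey a stronger form of (A2), in which the reducing map need only be defined on $k$ nodes at a time. A \emph{$k$-strategy} from $X$ to $Y$ is a nonempty family $\cW$ of reducing maps from subsets of $X$ of size at most $k$ into $Y$, with two properties. It is closed under restriction, and each member defined on fewer than $k$ nodes can be extended within $\cW$ to any further node. This notion and the following standard argument come from the existential pebble game of Kolaitis and Vardi \cite{kv}.

\begin{proposition}\label{P:strategy}
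Let $T$ be a line in a program of order at most $k$, let $\cW$ be a $k$-strategy from $X$ to $Y$, and let $h\in\cW$. Then $T^Y(h\circ b)\le T^X(b)$ for every $b:\var(T)\to\dom(h)$. In particular, every local program computes a functorial map.
\end{proposition}
\begin{IEEEproof}
We use induction on the lines. Case (L1) holds because $h$ is reducing, case (L2) follows from monotonicity, and case (L4) is immediate. For (L3) we may assume $\xi\in\var(T')$, so that the image of $b$ has fewer than $k$ nodes. Let $x$ attain the minimum that defines $T^X(b)$. Restrict $h$ to the image of $b$, extend this restriction within $\cW$ to $x$, and apply the induction hypothesis to $T'$. For the last assertion, the restrictions of a reducing map form a $k$-strategy.
\end{IEEEproof}

\section{Efficiency}\label{S:main}

Unrolling shows that local maps are efficient. To prove the converse, we take a circuit on $N$ nodes and use it to process a much smaller structure $Y$. There are two natural ways to present $Y$ to the circuit. We can replace its nodes by many copies, which cannot decrease $F$, or we can plant one copy of $Y$ among the $N$ nodes, which cannot increase $F$. We construct a program whose value lies between the two results. Its variables are the nodes of the circuit.

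\begin{proposition}\label{P:compile}
Let $F$ be a functorial map computed on $[N]$ by a monotone circuit $\cC$ of size $s$. Let $k\ge k_0$ and $2\le n\le N$. Denote by $\cT$ the family of subsets of $[N]$ with at most $k$ elements, and put
\[
K:=|\cT|,\qquad t:=\lceil\log_2(4sKn^{2k})\rceil,\qquad r:=2knt,\qquad m:=\lfloor N/n\rfloor,\qquad \theta:=2r/m.
\]
If
\begin{equation}\label{E:condition}
2^a\theta+2s\,\theta^{k+1}<1,
\end{equation}
then $F$ is computed on all structures with at most $n$ nodes by one local program of order at most $k$ and length at most $(sN^k)^{C_0}$, where $C_0$ is an absolute constant. The program uses only $\min$, $\max$, the constant $\Delta$, and the functions and constants of $\cC$. Given $\cC$, it depends on $I$ only through $\Delta$.
\end{proposition}
\begin{IEEEproof}
Let $\gamma:=2^{-t}$. Let $U$ be a random subset of $[N]$ that contains each node independently with probability $1/n$. For $\cF\subseteq\cT$ define
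\[
\miss(\cF):=\Pr[\,\text{no member of $\cF$ is contained in $U$}\,].
\]
We need two facts about this quantity. The first is a comparison of the kind used in \cite{lmmpz,colourful}. The second is a weak form of the robust sunflower lemma \cite{rossman14,alwz}. We include both proofs.

\begin{claim}\label{C:labels}
Let $1\le|Y|\le n$, let $\cF\subseteq\cT$, and fix a map $b_\sigma:\sigma\to Y$ for each $\sigma\in\cF$. If $c:[N]\to Y$ is uniformly random, then the probability that $c|_\sigma\ne b_\sigma$ for all $\sigma\in\cF$ is at most $\miss(\cF)$.
\end{claim}
\begin{IEEEproof}
Take $c$ and $U$ independent. For $0\le i\le N$, let $\mathcal E_i$ be the event that some $\sigma\in\cF$ meets the following requirements: $c(p)=b_\sigma(p)$ for its nodes $p\le i$, and $p\in U$ for its nodes $p>i$. It suffices to show $\Pr[\mathcal E_{i-1}]\le\Pr[\mathcal E_i]$. Condition on $c$ and $U$ at all nodes other than $i$, and consider the sets $\sigma$ whose requirements at those nodes are met. If there is none, or if one of them omits $i$, the two events coincide. Otherwise $\mathcal E_{i-1}$ has conditional probability $1/n$, and $\mathcal E_i$ has conditional probability at least $1/|Y|\ge1/n$.
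\end{IEEEproof}

\begin{claim}\label{C:sunflower}
Let $\cG$ be a family of more than $r^j$ subsets of $[N]$, all of size $j\le k$. There is a set $\kappa$ with $|\kappa|<j$ such that $\cF:=\{\tau\setminus\kappa:\kappa\subseteq\tau\in\cG\}$ satisfies $\miss(\cF)\le\gamma$.
\end{claim}
\begin{IEEEproof}
Choose $\kappa$ maximal among the sets that lie in more than $r^{j-|\kappa|}$ members of $\cG$. The empty set qualifies, and no set of size $j$ or more does. By maximality, every set $\rho$ lies in at most a fraction $r^{-|\rho|}$ of the members of $\cF$. Let $U'$ contain each node independently with probability $q:=1/(nt)$, and let $W$ count the members of $\cF$ contained in $U'$. Then
\[
\frac{\mathbb E[W^2]}{\mathbb E[W]^2}
=\frac1{|\cF|^2}\sum_{\sigma,\sigma'\in\cF}q^{-|\sigma\cap\sigma'|}
\le\frac1{|\cF|}\sum_{\sigma\in\cF}\sum_{\rho\subseteq\sigma}(qr)^{-|\rho|}
\le\Big(1+\frac1{2k}\Big)^k<2.
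\]
By the Cauchy--Schwarz inequality, $\Pr[W>0]>1/2$. The union of $t$ independent copies of $U'$ contains each node independently with probability at most $1/n$. Hence $\miss(\cF)\le2^{-t}$.
\end{IEEEproof}

\para{Construction of the program}
Let $M:=K/\gamma^2$, and fix sets $U_1,\ldots,U_M\subseteq[N]$ such that
\begin{equation}\label{E:sample}
\Big|\frac{\#\{i:\text{$U_i$ contains no member of $\cF$}\}}{M}-\miss(\cF)\Big|\le\gamma
\qquad\text{for every }\cF\subseteq\cT.
\end{equation}
Such sets exist. Indeed, by Hoeffding's inequality and a union bound, independent copies of $U$ violate \eqref{E:sample} with probability at most $2^K\cdot2e^{-2K}<1$.

For each gate $g$, in the order of the circuit, and each $\tau\in\cT$, we construct lines $B_{g,\tau}$, $D_{g,\tau}$, and $V_{g,\tau}$ with variables in $\tau$. The first one imitates the gate:
\begin{equation}\label{E:B}
B_{g,\tau}:=
\begin{cases}
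A^e(\mathbf p)&\text{if $g$ is the input $A^e(\mathbf p)$ and all nodes of $\mathbf p$ lie in $\tau$},\\
\Delta&\text{if $g$ is any other input},\\
g&\text{if $g$ is a constant},\\
f(V_{g',\tau},V_{g'',\tau})&\text{if }g=f(g',g'').
\end{cases}
\end{equation}
Next we define $D_{g,\kappa}$ by downward induction on $|\kappa|$. For $\kappa\subsetneq\tau\in\cT$, let $E_{g,\kappa,\tau}$ be the minimum of $D_{g,\tau}$ over all values of the variables in $\tau\setminus\kappa$. Set
\begin{align}
S_{g,\kappa,i}&:=\min\big(\{B_{g,\kappa}\}\cup\{E_{g,\kappa,\tau}:\ \kappa\subsetneq\tau\in\cT,\ \tau\setminus\kappa\subseteq U_i\}\big),\nonumber\\
D_{g,\kappa}&:=\text{the $(\lfloor2\gamma M\rfloor+1)$-th largest of }S_{g,\kappa,1},\ldots,S_{g,\kappa,M},\label{E:D}\\
V_{g,\tau}&:=\min_{\kappa\subseteq\tau}D_{g,\kappa}.\nonumber
\end{align}
These three operations are entrywise. A sorting network obtains \eqref{E:D} with at most $M^2$ applications of $\min$ and $\max$. Note that $D_{g,\kappa}\le B_{g,\kappa}$. The output of the program is
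\begin{equation}\label{E:output}
P(\xi_1,\ldots,\xi_a):=\min_{\mathbf p}\ V_{o_{\mathbf p},\mathbf p}(\xi_1,\ldots,\xi_a).
\end{equation}
Here $\mathbf p$ runs over the $a$-tuples of distinct nodes of $[N]$, it is identified with its set of nodes, and the variable $p_i$ is renamed $\xi_i$.

Every line has at most $k$ variables, and there are $O(sK(kK+MK+M^2)+N^a)$ lines. Since $K\le N^{2k}$ and $1/\gamma\le8sKN^{2k}$, the length is as claimed.

From now on fix a structure $Y$ with at most $n$ nodes and an $a$-tuple $\mathbf y$ of distinct nodes of $Y$. All lines are evaluated on $Y$. For a gate $g$, a set $\kappa\in\cT$, a map $b:\kappa\to Y$, and a real number $v$, let
\[
\cF_{g,\kappa,b}(v):=\{\tau\setminus\kappa:\ \kappa\subsetneq\tau\in\cT,\ E_{g,\kappa,\tau}(b)\le v\}.
\]
We have $D_{g,\kappa}(b)\le v$ exactly when at most $2\gamma M$ of the numbers $S_{g,\kappa,i}(b)$ exceed $v$. Therefore \eqref{E:sample} gives
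\begin{align}
\miss(\cF_{g,\kappa,b}(v))\le\gamma\quad&\Longrightarrow\quad D_{g,\kappa}(b)\le v,\label{E:Q1}\\
D_{g,\kappa}(b)=v<B_{g,\kappa}(b)\quad&\Longrightarrow\quad\miss(\cF_{g,\kappa,b}(v))\le3\gamma.\label{E:Q2}
\end{align}

\para{Proof that $P(\mathbf y)\ge F_Y(\mathbf y)$}
Call a triple $(g,\kappa,b)$ \emph{active} if $v:=D_{g,\kappa}(b)<B_{g,\kappa}(b)$. For each active triple and each $\sigma\in\cF_{g,\kappa,b}(v)$, choose $b_\sigma:\sigma\to Y$ with $D_{g,\kappa\cup\sigma}(b\cup b_\sigma)\le v$. Call a map $c:[N]\to Y$ \emph{good} if every active triple has some $\sigma$ with $c|_\sigma=b_\sigma$. There are at most $sKn^k$ triples. By \eqref{E:Q2} and Claim~\ref{C:labels}, a uniformly random $c$ fails to be good with probability at most $3\gamma sKn^k<n^{-k}$.

Let $Q_c$ be the structure on $[N]$ with entries $A^e_Y(c(\mathbf p))$. For good $c$ we show that
\begin{equation}\label{E:sound}
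g(Q_c)\le V_{g,\tau}(c|_\tau)\qquad\text{for all gates $g$ and all }\tau\in\cT.
\end{equation}
Assume this for the gates preceding $g$. Then \eqref{E:B} and monotonicity give $g(Q_c)\le B_{g,\kappa}(c|_\kappa)$ for all $\kappa$. We deduce $g(Q_c)\le D_{g,\kappa}(c|_\kappa)$ by downward induction on $|\kappa|$. If $(g,\kappa,c|_\kappa)$ is not active, there is nothing to prove. If it is active, goodness supplies $\tau\supsetneq\kappa$ with $D_{g,\tau}(c|_\tau)\le D_{g,\kappa}(c|_\kappa)$, and the induction hypothesis applies to $\tau$. Taking minima yields \eqref{E:sound}.

Now fix any $\mathbf p$ in \eqref{E:output}. The event $c(\mathbf p)=\mathbf y$ has probability $|Y|^{-a}\ge n^{-k}$, so it contains a good map $c$. This map is reducing from $Q_c$ to $Y$. By \eqref{E:functorial} and \eqref{E:sound},
\[
F_Y(\mathbf y)\le F_{Q_c}(\mathbf p)=o_{\mathbf p}(Q_c)\le V_{o_{\mathbf p},\mathbf p}(\mathbf y).
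\]
Minimizing over $\mathbf p$ gives the desired inequality.

\para{Proof that $P(\mathbf y)\le F_Y(\mathbf y)$}
Choose disjoint sets $N_z\subseteq[N]$ of size $m$, one for each $z\in Y$, and let $\pi$ send the nodes of $N_z$ to $z$. In this part we consider only sets $\tau\in\cT$ contained in $\bigcup_zN_z$, and we write $d_g(\tau):=D_{g,\tau}(\pi|_\tau)$. Call $\tau$ \emph{critical} for $g$ if $d_g(\tau)<d_g(\kappa)$ for every $\kappa\subsetneq\tau$. The purpose of \eqref{E:D} is to make critical sets scarce.

\begin{claim}\label{C:critical}
For every gate $g$, set $\rho$, and $j\ge0$, at most $r^j$ critical sets for $g$ contain $\rho$ and have size $|\rho|+j$.
\end{claim}
\begin{IEEEproof}
Otherwise, remove $\rho$ from these sets and apply Claim~\ref{C:sunflower}. We obtain a set $\kappa\supseteq\rho$ and a nonempty family $\cG$ of critical sets, all properly containing $\kappa$, such that $\miss(\{\tau\setminus\kappa:\tau\in\cG\})\le\gamma$. Let $v:=\max_{\tau\in\cG}d_g(\tau)$. Each $\tau\in\cG$ satisfies $E_{g,\kappa,\tau}(\pi|_\kappa)\le d_g(\tau)\le v$. Hence \eqref{E:Q1} gives $d_g(\kappa)\le v$, and a member of $\cG$ that attains $v$ is not critical. This is a contradiction.
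\end{IEEEproof}

Choose $\iota(z)\in N_z$ uniformly and independently for $z\in Y$. Put $J:=\iota(Y)$ and $\mathbf p:=\iota(\mathbf y)$. A fixed set of $j$ nodes lies in $J$ with probability at most $m^{-j}$. Also, $r/m<1/2$ by \eqref{E:condition}. We exclude two events.

The first is that, for some gate $g=f(g',g'')$, the set $J$ contains a critical set $\tau'$ for $g'$ and a critical set $\tau''$ for $g''$ with $|\tau'\cup\tau''|>k$. For a given gate, count the critical pairs whose union has size $j>k$ by choosing first $\tau'$, then $\tau'\cap\tau''$, and then $\tau''$. By Claim~\ref{C:critical}, there are at most $\sum_{i\le k}r^i\,2^i\,r^{j-i}<2^{k+1}r^j$ of them. The first event therefore has probability at most
\[
s\,2^{k+1}\sum_{j>k}(r/m)^j\le2s\,\theta^{k+1}.
\]

The second event is that $J$ contains a critical set $\tau$ for $o_{\mathbf p}$ that is not contained in $\mathbf p$. Condition on $\mathbf p$, which fixes the gate. There are at most $2^ar^j$ critical sets with $|\tau\setminus\mathbf p|=j$, and each lies in $J$ with conditional probability at most $m^{-j}$. The second event therefore has probability at most $2^a\sum_{j\ge1}(r/m)^j\le2^a\theta$.

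By \eqref{E:condition} we can fix $\iota$ so that neither event occurs. Let $Z$ be the structure on $[N]$ with $A^e_Z(\iota(\mathbf z)):=A^e_Y(\mathbf z)$ for all tuples $\mathbf z$ in $Y$, and with all other entries equal to $\Delta$. For each gate $g$, let $\tau_g$ be an inclusion-minimal minimizer of $d_g$ among the members of $\cT$ contained in $J$. Then $\tau_g$ is critical for $g$. We show by induction on $g$ that
\begin{equation}\label{E:complete}
d_g(\tau_g)\le g(Z).
\end{equation}
For an input whose nodes all lie in $J$, apply $D_{g,\tau}\le B_{g,\tau}$ to the set $\tau$ of those nodes. For any other input, and for a constant, apply it to $\tau=\emptyset$. If $g=f(g',g'')$, then $\tau:=\tau_{g'}\cup\tau_{g''}$ belongs to $\cT$ because the first event does not occur. Thus
\[
d_g(\tau_g)\le d_g(\tau)\le f\big(V_{g',\tau}(\pi|_\tau),V_{g'',\tau}(\pi|_\tau)\big)\le f\big(d_{g'}(\tau_{g'}),d_{g''}(\tau_{g''})\big)\le g(Z),
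\]
which proves \eqref{E:complete}.

Finally take $g=o_{\mathbf p}$. Since the second event does not occur, $\tau_g\subseteq\mathbf p$. Since $\iota:Y\to Z$ is reducing,
\[
P(\mathbf y)\le V_{g,\mathbf p}(\mathbf y)\le d_g(\tau_g)\le g(Z)=F_Z(\mathbf p)\le F_Y(\mathbf y).
\]
This completes the proof.
\end{IEEEproof}

\subsection{Equivalence of efficiency and locality}

Choosing $N$ as a function of $n$ in Proposition~\ref{P:compile} gives our main result.

\begin{theorem}\label{T:main}
A functorial map is efficient (P2) if and only if it is local (P3). More precisely, suppose that $F$ is functorial and has monotone circuits of size $s(N)$.
\begin{itemize}
\item[(i)] For all sufficiently large $n$, the map $F$ is computed on the structures with at most $n$ nodes by a local program of order at most $\max(k_0,\lceil\log_ns(n^6)\rceil)$ and cost at most $(n^{k_0}s(n^6))^C$, where $C$ is an absolute constant.
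\item[(ii)] If $s(N)=O(N^{k+1-\eta})$ for an integer $k\ge k_0$ and some $\eta>0$, then $F$ is computed on the structures with at most $n$ nodes by a local program of order at most $k$ and length polynomial in $n$.
\end{itemize}
The programs use only $\min$, $\max$, $\Delta$, and the functions and constants of the circuits.
\end{theorem}
\begin{IEEEproof}
Unrolling shows that (P3) implies (P2), and either item gives the converse.

For (i), let $N:=n^6$, $s:=s(N)$, and $k:=\max(k_0,\lceil\log_ns\rceil)$. Then $s\le n^k\le n^{k_0}s$. Suppose first that $k\le n$. In Proposition~\ref{P:compile} we have $t=O(n\log n)$ and $\theta=O(n^{-2}\log n)$, so $\theta\le1/n$ for large $n$. The left side of \eqref{E:condition} is then at most $(2^a+2)/n<1$. The resulting program has cost at most $(sn^{6k})^{C_0}n^k$, as required.

If $k>n\ge k_0$, then $s>n^n$ and a direct construction suffices. For $c:[n]\to Y$, let $Q'_c$ be the structure on $[N]$ with entries $A^e_Y(c(\mathbf p))$ on tuples within $[n]$ and entries $\Delta$ elsewhere. With the nodes of $[n]$ as variables, $s$ lines compute $o_{(1,\ldots,a)}(Q'_c)$. Minimize over $c(a+1),\ldots,c(n)$, and write $\mathbf y=(c(1),\ldots,c(a))$. Every extension of $c$ to $[N]$ is reducing from $Q'_c$ to $Y$, so the minimum is at least $F_Y(\mathbf y)$. A surjective $c$ has a right inverse with $y_i\mapsto i$, which is reducing from $Y$ to $Q'_c$, so equality holds. This program has order at most $n$ and cost at most $(s+n+1)n^n\le3s^2$.

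For (ii), let $N:=n^b$, where $b\ge3$ is an integer with $b\eta>2(k+1)$. Then $t=O(\log n)$ and $\theta=O(n^2\log n/N)$. Both $\theta$ and $s\theta^{k+1}=O(N^{-\eta}(n^2\log n)^{k+1})$ tend to zero, so Proposition~\ref{P:compile} applies for large $n$. A program for a large $n$ also serves all smaller $n$.
\end{IEEEproof}

Item (i) places no restriction on the growth of $s$. It shows, for example, that circuits of quasi-polynomial size correspond to programs of quasi-polynomial cost. Item (ii) is sharp in the sense that $\eta>0$ is needed; see Example~\ref{X:tournament}. We now specialize to the two cases of Section~\ref{S:prelim}.

\begin{corollary}\label{K:clustering}
On any range $[\epsilon,\Delta]$ of dissimilarities, an admissible hierarchical clustering method is efficient if and only if it is local. If the method has dioid circuits of polynomial size, then it is computed on all networks with at most $n$ nodes by a dioid program of bounded order and of length polynomial in $n$.
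\end{corollary}
\begin{IEEEproof}
The first assertion is a case of Theorem~\ref{T:main}. For the second, the same circuits serve every range, so the program depends on the range only through the constant $\Delta$ and the input $\max(\epsilon,A)$. On a fixed network it is correct for all small $\epsilon$ and all large $\Delta$. Since $\min$ and $\max$ are continuous on $[0,\infty]$, it remains correct with $\epsilon=0$ and $\Delta=\infty$.
\end{IEEEproof}

\begin{corollary}[homomorphism preservation]
A homomorphism-closed Boolean query on finite relational structures has monotone Boolean circuits of polynomial size if and only if there is a constant $k$ with the following property. For every $n$, the query is defined on the structures with at most $n$ elements by a nonrecursive Datalog program of size polynomial in $n$, with at most $k$ variables per rule.
\end{corollary}
\begin{IEEEproof}
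For the functions $\min$ and $\max$ on $\{0,1\}$, lines (L1)--(L4) are atoms or truth values, disjunctions and conjunctions, existential quantifications, and renamings. Each line is defined by at most two rules, with variables ranging over the whole structure. Conversely, a Datalog program as in the statement unrolls into a monotone Boolean circuit of polynomial size.
\end{IEEEproof}

These Datalog programs use no order on the elements, no inequality, and no counting.

\subsection{A generative model for efficient excisive methods}\label{S:generative}

We next describe the representers of the excisive methods that are efficient in the dioid algebra. Let $P$ be any dioid program with a matrix as input and a matrix as output. We force its output between the bounds in \eqref{E:extremal} by setting
\begin{equation}\label{E:clamp}
\Phi_P(A):=\Big(\min\big(\bar A,\ \max(\overline{P(A)},\,\overline{A^*})\big)\Big)^{*}.
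\end{equation}
For $\delta>0$, let $\Gamma_\delta(A)$ be the digraph whose arcs are the pairs of distinct nodes with $A\le\delta$. Since $\min$ and $\max$ commute with thresholding, the equivalence relation $\Phi_P(A)\le\delta$ depends only on $\Gamma=\Gamma_\delta(A)$. Denote the corresponding partition by $\Pi_P(\Gamma)$.

By \eqref{E:clamp}, each block of $\Pi_P(\Gamma)$ lies within a strong component of $\Gamma$, and the two-node cycle forms a single block. Call a map of digraphs a \emph{graph map} if it sends each arc to an arc or to a single node. By Proposition~\ref{P:strategy} and Example~\ref{X:powers}, graph maps send blocks into blocks. We define $\Omega(P)$ as the collection of all digraphs with at least two nodes on which $\Pi_P$ has a single block, viewed as representers with unit dissimilarities.

\begin{theorem}\label{T:generative}
For every dioid program $P$ of order $k$ and length $\ell$, the method $\cH^{\Omega(P)}$ is admissible and excisive, and it commutes with every increasing bijection of $[0,\infty)$ applied to the dissimilarities. It has dioid circuits of size $O((\ell+\log n)\,n^{\max(k,3)+1})$.

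Conversely, let $\cH$ be admissible and excisive, with dioid circuits of polynomial size. Then there are dioid programs $P_n$ of bounded order and polynomial length such that $\cH$ agrees with $\cH^{\Omega(P_n)}$ on all networks with at most $n$ nodes.
\end{theorem}
\begin{IEEEproof}
A map from a member of $\Omega(P)$ has expansion at most $\delta$ exactly when it is a graph map into $\Gamma_\delta(A)$, and on a given network the expansions take finitely many values. The clusters at resolution $\delta$ are therefore obtained by merging overlapping images of such graph maps. They depend only on $\Gamma_\delta(A)$, which gives the assertion about increasing bijections. An image that meets a cluster $B$ of the same or a larger resolution lies within $B$, which gives excisiveness. Axiom (A1) holds because $\Omega(P)$ contains the two-node cycle and all its members are strongly connected.

To compute the method on a network with at most $n$ nodes, iterate
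\begin{equation}\label{E:iterate}
u_0:=0,\qquad u_{i+1}:=\Phi_P(\max(A,u_i)).
\end{equation}
We claim that $u_n=u^{\Omega(P)}$, and the size bound then follows from Example~\ref{X:powers}. Fix $\delta>0$ and let $\Pi_i$ be the partition given by $u_i\le\delta$. Then $\Pi_{i+1}=\Pi_P(\Gamma^i)$, where $\Gamma^i$ consists of the arcs of $\Gamma_\delta(A)$ that lie within blocks of $\Pi_i$. Strong components of $\Gamma^i$ lie within blocks of $\Pi_i$, so $\Pi_{i+1}$ refines $\Pi_i$. As $\Pi_i$ determines $\Pi_{i+1}$, we obtain $\Pi_{n+1}=\Pi_n$.

Consider a graph map from a member of $\Omega(P)$ to $\Gamma_\delta(A)$. If its image lies in a block of $\Pi_i$, then it is a graph map into $\Gamma^i$, so its image lies in a block of $\Pi_{i+1}$. Thus every cluster lies in a block of $\Pi_n$. Conversely, let $B$ be a block of $\Pi_n$ with at least two nodes. Fixing $B$ and sending all other nodes to one node of $B$ is a graph map from $\Gamma^n$ onto the digraph induced on $B$. Since $B$ is a block of $\Pi_P(\Gamma^n)$, this induced digraph belongs to $\Omega(P)$. Hence $B$ lies in a cluster, which proves the claim.

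For the converse statement, take $P_n$ from Corollary~\ref{K:clustering}. By \eqref{E:extremal}, $\Phi_{P_n}$ agrees with $\cH$ on networks with at most $n$ nodes. Let $u$ be the output of $\cH$ on such a network $A$, so that $u_1=u$ in \eqref{E:iterate}. It suffices to show that $u_2=u$. Axiom (A2) gives $u_2\ge u$. Now let $B$ be a cluster of $u$ at resolution $\delta>0$. By excisiveness, the restriction of $A$ to $B$ forms a single cluster at resolution $\delta$. On $B$, the matrices $A$ and $\max(A,u)$ have the same threshold digraph at $\delta$, so the restriction of $\max(A,u)$ to $B$ also forms a single cluster. Applying (A2) to the inclusion of $B$ gives $u_2\le\delta$ on $B$. Therefore $u_2\le u$.
\end{IEEEproof}

A designer may thus write any short dioid program of bounded order, and \eqref{E:iterate} turns it into an efficient, admissible, excisive, and scale preserving method. Up to polynomial overhead, and for each bound on the number of nodes, this procedure produces every such method that is efficient in the dioid algebra.

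\section{Finitely representable methods}\label{S:finite}

For finite collections $\Omega$ we can determine the exponent of the cost. The lower bounds rest on the following consequence of Section~\ref{S:main}.

\begin{proposition}\label{P:lower}
Let $F$ be functorial and $k\ge k_0$. Suppose that some $k$-strategy from $X$ to $Y$ has a member sending $\mathbf x$ to $\mathbf y$, where $F_X(\mathbf x)<F_Y(\mathbf y)$. Then there is a constant $c>0$ such that, for large $N$, every monotone circuit for $F$ on $[N]$ has size at least $c\,(N/\log N)^{k+1}$.
\end{proposition}
\begin{IEEEproof}
Let $n:=\max(2,|X|,|Y|)$. By Proposition~\ref{P:strategy}, no program of order at most $k$ computes $F$ on both $X$ and $Y$, so \eqref{E:condition} fails. We may assume $s\le N^{k+1}$, and then $\theta=O(\log N/N)$. For large $N$ it follows that $2s\theta^{k+1}\ge1/2$.
\end{IEEEproof}

The treewidths of the graphs $G(\omega)$ need not give the exponent, because a complicated representer may be covered by a chain of simpler ones. We first remove this redundancy. Let $\alpha$ be the smallest dissimilarity in $\Omega$, and fix $\Delta$ larger than all of them. Write $\hat\omega$ for the network obtained from $\omega$ by setting the undefined off-diagonal entries to $\Delta$. A map into $\hat\omega$ has expansion at most $1$ exactly when it sends each defined pair to a single node or to a defined pair of no greater dissimilarity.

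A partition of $X_\omega$ into at least two blocks defines a \emph{quotient} representer. Its nodes are the blocks, and the dissimilarity from one block to another is the least defined value of $A_\omega$ between them, if there is one. The quotient is \emph{proper} if it has fewer nodes than $\omega$. Maps from the quotient correspond to maps from $\omega$ that are constant on blocks, and this correspondence preserves images and expansions.

For $\omega\in\Omega$, let $\Omega_\omega$ be obtained from $\Omega$ by replacing $\omega$ with its proper quotients. We call $\omega$ \emph{reducible} if $\Omega_\omega$ is nonempty and $\cH^{\Omega_\omega}$ makes $\hat\omega$ a single cluster at resolution $1$. In that case $\cH^{\Omega_\omega}=\cH^\Omega$. Indeed, the quotients create no new links. Conversely, given a map $\phi$ from $\omega$, composing with $\phi$ the maps that connect $\hat\omega$ at resolution $1$ connects the image of $\phi$ at resolution $L(\phi)$.

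Each such replacement trades one representer for finitely many with fewer nodes. Repeating it therefore ends in an equivalent finite collection $\Omega^\circ$ with no reducible member. Define the \emph{width}
\[
w(\Omega):=\max\Big(2,\ \max_{\omega\in\Omega^\circ}\operatorname{tw}G(\omega)\Big),
\]
where $\operatorname{tw}$ denotes treewidth.

\begin{theorem}\label{T:finite}
Let $\Omega$ be finite and $w=w(\Omega)$. There are constants $c,C>0$ such that, for large $n$, the least size $s(n)$ of a monotone circuit that computes $\cH^\Omega$ on $n$ nodes satisfies
\[
c\,(n/\log n)^{w+1}\le s(n)\le C\,n^{w+1}.
\]
In particular, $w$ is the least integer $j\ge2$ such that $\cH^\Omega$ is represented by finitely many representers of treewidth at most $j$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, consider any finite collection whose treewidths are at most $j$, with $j\ge2$. For a member $\omega$ and two of its nodes $z,z'$, let
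\begin{equation}\label{E:mu}
\mu_{\omega,z,z'}(x,x'):=\min\{L(\phi):\ \phi(z)=x,\ \phi(z')=x'\}.
\end{equation}
Suppose that $z$ and $z'$ share a bag in a tree decomposition of $G(\omega)$ of width at most $j$, and root the decomposition at that bag. At each bag, take the maximum of the terms of $L(\phi)$ contained in it and of the arrays received from its children. Then minimize over the variables absent from the parent bag or, at the root, over all variables but $z$ and $z'$. This computes \eqref{E:mu} with $O(n^{j+1})$ gates. Let $\mu$ be the minimum of these matrices over all $\omega$ and all ordered pairs $z,z'$ adjacent in $G(\omega)$. Since representers are connected, $\mu^*=u^\Omega$. The Floyd--Warshall recursion computes $\mu^*$ with $O(n^3)$ further gates. Applied to $\Omega^\circ$, this proves the upper bound. Applied to other collections, it shows that the last assertion follows from the lower bound.

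For the lower bound we may assume $\Omega=\Omega^\circ$. By Proposition~\ref{P:lower}, applied on the range $[\alpha,\Delta]$, it suffices to find a $w$-strategy along which some ultrametric value increases.

Suppose that $w=2$. Let $X$ be the symmetric network on $x_1,x_2,x_3$ with $A_X(x_1,x_2)=A_X(x_2,x_3)=\alpha$ and $A_X(x_1,x_3)=\Delta$. Then $u^\Omega_X(x_1,x_3)\le1$. Let $Y$ consist of two copies of $X$ at dissimilarity $\Delta$ from each other. Representers are connected, so $u^\Omega_Y>1$ across the copies. Take the restrictions of the two inclusions to sets of at most two nodes, together with the map sending $x_1$ to its first copy and $x_3$ to its second copy. These maps form the required $2$-strategy.

Now suppose that $w\ge3$, and choose $\omega\in\Omega$ with $\operatorname{tw}G(\omega)=w$. As $\omega$ is not reducible, there are nodes $z_1,z_2$ of $\hat\omega$ that $\cH^{\Omega_\omega}$ separates at resolution $1$.

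A \emph{constraint system} on a graph $G$ consists of disjoint nonempty finite sets $Y_z$, one for each node $z$, and a set of \emph{compatible} pairs between $Y_z$ and $Y_{z'}$ for each edge $zz'$. A \emph{solution} picks one element of each $Y_z$, compatibly along all edges. A constraint system on $G(\omega)$ defines a network on $Y:=\bigcup_zY_z$. For compatible $y\in Y_z$ and $y'\in Y_{z'}$ with $(z,z')\in\dom(A_\omega)$, we set $A_Y(y,y'):=A_\omega(z,z')$. All other off-diagonal entries are $\Delta$. The projection $\pi:Y\to\hat\omega$ is dissimilarity reducing.

\begin{claim}\label{C:cover}
The system has a solution if and only if $u^\Omega_Y(y_1,y_2)\le1$ for some $y_1\in Y_{z_1}$ and $y_2\in Y_{z_2}$.
\end{claim}
\begin{IEEEproof}
A solution is a map from $\omega$ of expansion $1$, which proves one direction. For the other, take a chain from $y_1$ to $y_2$ whose links are witnessed by maps $\phi_i$ of expansion at most $1$. The maps $\pi\circ\phi_i$ witness a chain from $z_1$ to $z_2$ in $\hat\omega$. A non-injective map from $\omega$ is constant or factors through a proper quotient. By the choice of $z_1$ and $z_2$, some $\phi_i$ must therefore be a map from $\omega$ for which $h:=\pi\circ\phi_i$ is a permutation. This permutation sends defined pairs to defined pairs of no greater dissimilarity. So does $h^{-1}$, which is a power of $h$. Hence $\phi_i\circ h^{-1}$ has expansion at most $1$ and sends each $z$ into $Y_z$. By the choice of $\Delta$, it is a solution.
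\end{IEEEproof}

The next construction is that of \cite{abd}.

\begin{claim}\label{C:parity}
Every connected graph $G$ of treewidth $k\ge2$ carries a constraint system that has no solution, but has a nonempty family of partial solutions with the restriction and extension properties of a $k$-strategy.
\end{claim}
\begin{IEEEproof}
Fix a node $z_0$. Let $Y_z$ consist of the $\{0,1\}$-labelings of the edges at $z$ whose sum is odd if $z=z_0$ and even otherwise. Two labelings are compatible if they agree on their common edge. Adding all parity conditions shows that there is no solution.

By the theorem of Seymour and Thomas \cite{seymour}, one can assign to each set $S$ of at most $k$ nodes a component $\beta(S)$ of $G-S$, so that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$. For each such $S$, take the partial solutions on $S$ induced by those labelings of all edges of $G$ that violate the parity condition at exactly one node, with that node in $\beta(S)$. The zero labeling shows that this family contains the empty map. Monotonicity of $\beta$ shows that it is closed under restriction. To extend from $S$ to $S'\supseteq S$, flip the labels along a path inside $\beta(S)$ from the violated node to a node of $\beta(S')$. This moves the violation and changes no label at $S$.
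\end{IEEEproof}

Apply Claim~\ref{C:parity} to $G(\omega)$. Partial solutions are dissimilarity reducing partial maps from $\hat\omega$ to $Y$, so we obtain a $w$-strategy. It has a member sending $(z_1,z_2)$ to some pair $(y_1,y_2)$. Claim~\ref{C:cover} gives $u^\Omega_Y(y_1,y_2)>1\ge u^\Omega_{\hat\omega}(z_1,z_2)$, as required.
\end{IEEEproof}

\begin{example}[tournaments]\label{X:tournament}\normalfont
A \emph{module} of a tournament is a set $B$ such that each node outside $B$ points to all of $B$ or to none of it. Let $\omega$ be a strongly connected tournament on $q\ge3$ nodes, with unit dissimilarities and with no module of size strictly between $1$ and $q$. An example for odd $q$ is the tournament on $\mathbb Z_q$ with arcs from $i$ to $i+1,\ldots,i+(q-1)/2$. The method $\cH^{\{\omega\}}$ is admissible and excisive. The fibers of a graph map from $\omega$ to itself are modules, so each such map is constant or bijective. Hence $\omega$ is not reducible and $w=q-1$. Enumerating all $n^q$ maps is thus optimal among monotone circuits, up to logarithmic factors. Moreover, by Proposition~\ref{P:strategy}, programs of order $q-1$ cannot compute this method, so Theorem~\ref{T:main}(ii) fails for $\eta=0$.
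\end{example}

\subsection{The symmetrizing map}

The question in \cite{excisive} was phrased for $\Lambda^\Omega$. No chaining is involved there, and the usual minimization of conjunctive queries \cite{chandra} gives the normal form. List all triples $(\omega,z,z')$ with $\omega\in\Omega$ and $z\ne z'$. Off the diagonal, $\lambda^\Omega$ is the minimum of the corresponding matrices \eqref{E:mu}. A \emph{morphism} into $(\omega,z,z')$ is a map into $\hat\omega$ of expansion at most $1$ that respects the two marked nodes.

Repeatedly delete a triple that receives a morphism from another triple in the list, or restrict a triple to the image of a non-injective morphism into itself. Composition of maps shows that neither step changes the minimum. When no step applies, let $w'$ be the largest treewidth of $G(\omega)+zz'$ over the remaining triples, where the edge $zz'$ is added if it is absent.

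\begin{proposition}
For finite $\Omega$ and large $n$, the least size of a monotone circuit that computes $\Lambda^\Omega$ on $n$ nodes lies between $c\,(n/\log n)^{w'+1}$ and $C\,n^{w'+1}$, for some constants $c,C>0$.
\end{proposition}
\begin{IEEEproof}
The upper bound is the computation of \eqref{E:mu} above. If $w'=1$, the lower bound holds because the $\binom n2$ outputs are distinct functions. Indeed, if one pair has dissimilarity $\alpha$ in both directions and all others have $\Delta$, then only that pair has $\lambda^\Omega\le1$.

If $w'\ge2$, take a remaining triple $(\omega,z,z')$ that attains $w'$. Apply Claim~\ref{C:parity} to $G(\omega)+zz'$ and define the network $Y$ as before. The resulting $w'$-strategy sends $(z,z')$ to a compatible pair $(y,y')$, and $\lambda^\Omega_{\hat\omega}(z,z')\le1$. Suppose that $\lambda^\Omega_Y(y,y')\le1$. Then some remaining triple has a map $\phi$ into $Y$ of expansion at most $1$ that sends its marked nodes to $(y,y')$. The map $h:=\pi\circ\phi$ is a morphism into $(\omega,z,z')$, so that triple is $(\omega,z,z')$ itself and $h$ is a permutation. As in Claim~\ref{C:cover}, the map $\phi\circ h^{-1}$ is compatible along $G(\omega)$. It also sends $(z,z')$ to $(y,y')$, so it is a solution, which is impossible. Proposition~\ref{P:lower} now applies.
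\end{IEEEproof}

\subsection{Unrestricted algorithms}

Outside the monotone model the exponent can be smaller. For example, a minimum spanning tree yields reciprocal clustering in time $O(n^2)$ \cite{algorithms}. The width still limits the possible savings, by the following theorem of Marx \cite{marx}, in the form given in \cite[Theorem 2.7]{cohen}. Under the Exponential Time Hypothesis there is an absolute constant $c_0>0$ such that, for every fixed graph $G$ of treewidth $j\ge2$, solvability of constraint systems on $G$ with sets of size $n$ cannot be decided in time $O(n^{c_0j/\log j})$.

\begin{proposition}
Assume the Exponential Time Hypothesis. If $\Omega$ is finite and $w=w(\Omega)\ge3$, then no algorithm computes the matrix $u^\Omega$ in time $O(n^{c_0w/\log w})$.
\end{proposition}
\begin{IEEEproof}
If the exponent is below $2$, there is not enough time to write the output. Otherwise, Claim~\ref{C:cover} reduces solvability on a fixed graph of treewidth $w$ to the computation of $u^\Omega$ on $O(n)$ nodes, in time $O(n^2)$.
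\end{IEEEproof}

\section{Conclusion}

We showed that the Axiom of Transformation determines the form of efficient monotone algorithms. Whenever an admissible method has small monotone circuits, it has short local programs, and their order is bounded by the exponent of the circuit size. The same holds for every homomorphism-closed query. This equivalence led to a generative model for the excisive methods that are efficient in the dioid algebra. For finite collections of representers, it gave the monotone complexity of both $\cH^\Omega$ and $\Lambda^\Omega$ up to logarithmic factors.

Several questions remain. Our programs, like the circuits they come from, depend on a bound on the number of nodes, and their construction uses the random sample in \eqref{E:sample}. An efficient deterministic construction would be of interest, as would the smallest possible polynomial overhead in Theorem~\ref{T:main}. We also do not know whether the logarithmic factors in Theorem~\ref{T:finite} can be removed.

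\end{document}
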